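# A Sharp Communication Threshold for Temporal Logic Control of Stable Additive Systems by Agents with Inexact Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating approximate bisimilarity transfers specifications, after an ε-loosening, from a finite abstraction to a control system whose agents see the exact state. We ask what remains when each agent measures the state with its own arbitrarily small worst-case error, and the agents can exchange one of $m$ messages per period. We consider incrementally stable systems on a compact state space, in which inputs and disturbances enter additively and range over compact convex sets, and no single agent commands all input directions. Let $r$ be the dimension of the disturbance set. We prove that all ATL* formulas transfer at every precision if and only if $m\ge r+1$. If the disturbance can act in every input direction, the same threshold determines whether faithful finite abstractions exist at every precision, and whether approximate LTL synthesis is decidable. For $m\le r$, synthesis is then undecidable for each individual system, at a fixed precision and for safety specifications.

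## 1 Introduction

Symbolic control replaces a continuous system by a finite game, solves the game, and carries the winning strategy back. For systems with disturbances, the method rests on alternating approximate bisimilarity, which combines ideas from [2] and [8]. Pola and Tabuada [16] use this relation to construct finite abstractions of incrementally stable systems. Zhang and Zhu [19] describe its logical content: what a coalition enforces in one system, it enforces in the other after an ε-loosening. Their paper ends by asking how a strategy of the abstraction can be turned into a controller.

For a single controller this step is now well understood, also under measurement errors [12, 17]. For a coalition, the transfer theorem assumes that all members see exactly the same state. Agents with separate sensors do not. However accurate the sensors are, two agents may place the state in different cells of the abstraction and execute parts of different moves. Communication can prevent this. The questions are how much is needed, and what can be synthesized with less.

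Three lines of work bear on these questions.

The first is distributed synthesis, which is undecidable in general [14, 15]. Berwanger and van den Bogaard [4] show that a single consensus decision, taken without communication, already causes undecidability. Berwanger and Mathew [3] obtain decidability when common knowledge of the state recurs. Bollig et al. [5] characterize communication assumptions under which synthesis for two processes is decidable. These results concern discrete information structures. In our problem the plant is fixed, every agent observes its whole state, and the designer may demand sensors of any positive accuracy.

The second is the study of data rates in control. There the rate needed for stabilization is determined by the unstable eigenvalues [13, 18], so it is zero for a stable plant.

The third is consistent rounding. Dunkelman et al. [6] show that $d+1$ symbols of side information are necessary and sufficient to round two nearby points of $\mathbb R^d$ to the same point. This static fact is the closest predecessor of our threshold, and our positive result uses it.

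We determine the threshold for incrementally stable systems
$$x_{t+1}=g(x_t)+u^1_t+\dots+u^k_t+w_t$$
on a compact state space, with compact convex input and disturbance sets, in which no agent alone spans all input directions. Let $r$ be the dimension of the disturbance set.

- With $r+1$ symbols per period, the transfer of loosened formulas survives small sensor errors, for any number of agents (Theorem 1). For non-additive incrementally stable systems in $\mathbb R^n$, $n+1$ symbols suffice.
- With at most $r$ symbols, transfer fails at some precision, however small the errors are. Neither interaction nor averaging over time lowers the rate $\log_2(r+1)$ (Theorem 2).
- If the disturbance can also act in every input direction, then with at most $r$ symbols even approximate synthesis is undecidable (Theorem 3). In particular, no other choice of finite abstraction repairs the method (Theorem 4).

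The last result is the main one. Its difficulty is that one bit per period already lets the agents agree on the rounded past with bounded delay. Indeed, $N$ states form a point of $\mathbb R^{nN}$, and $nN+1\le 2^N$ for large $N$. We therefore construct a specification that keeps the whole channel occupied with the present. The Hex theorem, applied once per period, shows that the agents then cannot also resolve their uncertainty about the past.

Section 2 fixes the model. Sections 3 and 4 prove the upper and lower bounds for transfer. Section 5 proves undecidability and the resulting characterization. Section 6 applies it to sampled linear systems, and Section 7 concludes.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm, time starts at $0$, and precisions ε are positive rationals.

### 2.1 Control systems and finite abstractions

**Definition 1.** A *control system* with agents $Ag=\{1,\dots,k\}$ is a tuple $\Sigma=(X,U_1,\dots,U_k,W,f)$. Here $X\subseteq\mathbb R^n$ is nonempty and compact, the sets $U_i$ and $W$ are nonempty, $U=\prod_iU_i$, and $f:X\times U\times W\to X$. The maps $f(\cdot,u,w)$ are assumed uniformly equicontinuous.

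The system is *incrementally stable* if for every ε there is $N$ such that any two trajectories with the same inputs and disturbances are within ε of each other at time $N$.

Samples of the δ-GAS systems of [16], restricted to a compact invariant set, have these properties.

**Definition 2.** $\Sigma$ is *additive* if $f(x,u,w)=g(x)+u^1+\dots+u^k+w$, where $g:X\to\mathbb R^n$ is continuous and $U_i,W\subseteq\mathbb R^n$ are compact and convex. In this case we put
$$V_i=\operatorname{span}(U_i-U_i),\quad V=\sum_iV_i,\quad L=\operatorname{span}(W-W),\quad r=\dim L,$$
and we consider two conditions:

- **(A1)** $V_i\ne V$ for every agent $i$;
- **(A2)** $V\subseteq L$.

Condition (A2) holds whenever $W$ has interior points.

**Definition 3.** A *finite abstraction* is a tuple $T=(Q,U',W',h,\Pi)$ with $Q$ finite, $U'$ and $W'$ nonempty, $h:Q\times U'\times W'\to Q$, and an observation map $\Pi:Q\to\mathbb Q^n$. A strategy is a map $F:Q^+\to U'$. Its outcomes satisfy $q_{t+1}=h(q_t,F(q_0\dots q_t),w_t)$ with $w_t\in W'$.

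There are only finitely many successor sets $h(q,u,W')$, so $T$ is a finite game graph.

### 2.2 Formulas and their loosening

We use the language of [19], with arbitrary rational radii. State formulas φ and path formulas ϕ are given by
$$\varphi::=\langle\rho\rangle p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\!\langle Ag\rangle\!\rangle\phi,\qquad \phi::=\varphi\mid\neg\phi\mid\phi\wedge\phi\mid\mathbf X\phi\mid\phi\,\mathbf U\,\phi,$$
where $p\in\mathbb Q^n$ and $\rho\in\mathbb Q$. The atom $\langle\rho\rangle p$ holds at $x\in X$ if $\|x-p\|\le\rho$, and at $q\in Q$ if $\|\Pi(q)-p\|\le\rho$. The symbol $\models$ denotes the usual perfect-information semantics. On a finite abstraction it is decidable [1].

An *LTL formula* is a path formula without $\langle\!\langle Ag\rangle\!\rangle$. An *LTL$_+$ formula* is built from atoms with $\wedge,\vee,\mathbf X,\mathbf U$.

For rational $a$, the formula $\varphi^{a}$ is obtained by adding $a$ to each radius under an even number of negations and subtracting $a$ from each other radius. Thus $(\neg\varphi)^a=\neg(\varphi^{-a})$ and $(\varphi^a)^b=\varphi^{a+b}$. The pairs in the relation $H^\varepsilon_{Ag}$ of [19] have the form $(\varphi,\varphi^\varepsilon)$, and the transformation $Tr_\varepsilon$ of that paper sends ϕ to $\phi^\varepsilon$.

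### 2.3 Protocols

At time $t$, agent $i$ receives a measurement $y^i_t\in X$. The agents then talk in public and choose their inputs.

**Definition 4.** A *protocol* assigns a finite rooted tree to each time $t$ and each *record* $c_0\dots c_{t-1}$ of earlier conversations. Each inner node belongs to one agent $i$, who selects a child as a function of $y^i_0\dots y^i_t$. The leaf reached is the symbol $c_t$. The input $u^i_t$ is then a function of $y^i_0\dots y^i_t$ and $c_0\dots c_t$. In an *$m$-protocol*, every tree has at most $m$ leaves.

A *δ-outcome from $x$* is a sequence with $x_0=x$ and $x_{t+1}=f(x_t,u_t,w_t)$, where $w_t\in W$ and the inputs arise from measurements with $\|y^i_t-x_t\|\le\delta$.

Protocols need not be computable or have finite memory. A 1-protocol involves no communication. The *record of* a sequence $x_0\dots x_t$ is the record $c_0\dots c_t$ produced when all agents measure that sequence exactly.

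The relation $\models_{\delta,m}$ is defined like $\models$, with one change: $x\models_{\delta,m}\langle\!\langle Ag\rangle\!\rangle\phi$ means that, for some $m$-protocol, all δ-outcomes from $x$ satisfy ϕ. The protocol may depend on $x$. For $\delta=0$ this is the relation $\models$.

**Definition 5.** A finite abstraction $T$ is *ε-faithful for $\models_{\delta,m}$* if for every $x\in X$ there is $q\in Q$ such that, for all state formulas φ,
$$T,q\models\varphi\ \Rightarrow\ x\models_{\delta,m}\varphi^\varepsilon,\qquad x\models_{\delta,m}\varphi\ \Rightarrow\ T,q\models\varphi^\varepsilon. \tag{1}$$

Implications of this form are the ones that characterize alternating approximate bisimilarity in [19].

**Definition 6.** Fix $\Sigma$, $m$, ε and $x_0\in X$. We say that *ε-synthesis is decidable* if some algorithm, given an LTL formula ϕ,

- accepts if $x_0\models_{\delta,m}\langle\!\langle Ag\rangle\!\rangle\phi$ for some $\delta>0$, and
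- rejects if $x_0\models_{\delta,m}\langle\!\langle Ag\rangle\!\rangle\phi^\varepsilon$ for no $\delta>0$.

The algorithm may depend on the fixed data. Nothing is required of it in the remaining cases.

## 3 Transfer of specifications above the threshold

The agents will use the channel to agree on a disturbance that explains the last step. We begin with the sufficiency half of consistent rounding [6], and include its short proof.

**Lemma 1.** Let $d\ge0$ and $\theta>0$. Suppose each agent knows $v\in\mathbb R^d$ up to an error $\theta/(5(d+1))$. After agent 1 broadcasts one of $d+1$ symbols, all agents can compute the same point within θ of $v$.

*Proof.* For $c=0,\dots,d$, cut every axis at the points $\theta(\mathbb Z+\frac c{d+1})$. A real number is at distance less than $\theta/(2(d+1))$ from the cuts of at most one of these grids. Hence, for some $c$, all $d$ coordinates of the estimate of agent 1 are at least that far from the cuts. Agent 1 sends this $c$. All estimates, and $v$ itself, lie in the same open cell of grid $c$. Every agent returns its centre. ∎

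An *η-pseudo-trajectory* is a sequence in $X$, with inputs and disturbances, such that $\|x_{t+1}-f(x_t,u_t,w_t)\|\le\eta$.

**Lemma 2.** Let $\Sigma$ be incrementally stable. For each ε there is $\eta>0$ such that two η-pseudo-trajectories with the same inputs and disturbances, starting within η of each other, stay within ε.

*Proof.* Take $N$ for the precision $\varepsilon/3$. By equicontinuity, choose η so that an η-pseudo-trajectory stays, for $N$ steps, within $\varepsilon/3$ of any equally driven trajectory starting within η of it. For $t\le N$, compare both sequences with the trajectory from one of their initial states. For $t>N$, compare each with the trajectory from its own state at time $t-N$. These two trajectories are within $\varepsilon/3$ at time $t$. ∎

**Lemma 3.** Suppose that $m\ge n+1$, or that $\Sigma$ is additive and $m\ge r+1$. For each $\eta>0$ there are $\delta_0>0$ and a rule by which agent 1 broadcasts one of $m$ symbols per period, with the following property. If the errors are at most $\delta_0$ and all agents know the joint input $u_t$, then at time $t+1$ they compute the same $\hat w_t\in W$, and
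$$\|x_{t+1}-f(x_t,u_t,\hat w_t)\|\le\eta .$$

*Proof.* Let $m\ge n+1$. For small $\delta_0$, Lemma 1 gives at each time a common point $\bar x_t$ within θ of $x_t$. By a fixed rule, the agents choose $a\in X$ and $\hat w_t\in W$ with
$$\|a-\bar x_t\|\le\theta,\qquad\|f(a,u_t,\hat w_t)-\bar x_{t+1}\|\le\theta .$$
Such a pair exists, since $(x_t,w_t)$ qualifies. Then $\|a-x_t\|\le2\theta$ and $\|f(a,u_t,\hat w_t)-x_{t+1}\|\le2\theta$. For small θ, equicontinuity gives the claim.

In the additive case, fix a linear map $\pi:\mathbb R^n\to\mathbb R^r$ that is injective on $L$. Agent $i$ estimates $w_t$ by $y^i_{t+1}-g(y^i_t)-(u^1_t+\dots+u^k_t)$. The error tends uniformly to $0$ with $\delta_0$. Lemma 1 gives a common point within θ of $\pi w_t$. By a fixed rule, the agents choose $\hat w_t\in W$ with $\pi\hat w_t$ within θ of that point. Since $\hat w_t-w_t\in L$, we have $\|\hat w_t-w_t\|\le\eta$ for small θ. ∎

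**Theorem 1.** Let $\Sigma$ be incrementally stable. Suppose that $m\ge n+1$, or that $\Sigma$ is additive and $m\ge r+1$. For every ε there are $\delta_0>0$ and a finite abstraction that is ε-faithful for $\models_{\delta,m}$ for all $\delta\in[0,\delta_0]$. The state $q$ in (1) can be chosen independently of δ.

*Proof.* Take η from Lemma 2 for $\varepsilon/2$, and $\delta_0$ from Lemma 3. Choose a finite set $Q\subseteq X$ and a map $x\mapsto[x]\in Q$ with $\|[x]-x\|\le\eta$. Let $T=(Q,U,W,h,\Pi)$, where $h(q,u,w)=[f(q,u,w)]$ and $\Pi(q)$ is a rational point within $\varepsilon/2$ of $q$.

Let $R\subseteq Q\times X$ consist of the pairs of last states of two finite η-pseudo-trajectories as in Lemma 2. It contains every pair $([x],x)$. If $(q,x)\in R$, then $\|\Pi(q)-x\|\le\varepsilon$ and, for $x'\in X$,
$$\|x'-f(x,u,w)\|\le\eta\ \Rightarrow\ (h(q,u,w),x')\in R. \tag{2}$$
Call two sequences *related* if they are in $R$ at every time. Fix $(q,x)\in R$ and $\delta\le\delta_0$.

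**Claim 1.** For every strategy $F$ of $T$ there is an $m$-protocol each of whose δ-outcomes from $x$ is related to an outcome of $F$ from $q$.

The agents keep a common sequence starting with $q_0=q$. They apply $u_t=F(q_0\dots q_t)$, compute $\hat w_t$ by Lemma 3, and set $q_{t+1}=h(q_t,u_t,\hat w_t)$. The claim follows from (2).

**Claim 2.** For every protocol there is a strategy of $T$ each of whose outcomes from $q$ is related to a δ-outcome from $x$.

The strategy simulates the protocol from $x$ with exact measurements and copies its inputs. On seeing $q_{t+1}$, it chooses $w_t$ with $q_{t+1}=h(q_t,u_t,w_t)$ and sets $x_{t+1}=f(x_t,u_t,w_t)$. Again (2) applies.

As in [19], we prove both implications in (1) together, for related states and related sequences, by induction on the number of connectives. For atoms, use $\|\Pi(q)-x\|\le\varepsilon$. The cases $\wedge,\mathbf X,\mathbf U$ are immediate, and the two claims handle $\langle\!\langle Ag\rangle\!\rangle$. Finally, let $\neg\varphi$ hold on one side. If $\varphi^{-\varepsilon}$ held on the other side, the induction hypothesis would give φ on the first. So the other side satisfies $\neg(\varphi^{-\varepsilon})=(\neg\varphi)^\varepsilon$. ∎

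Claim 1 is an explicit construction of decentralized controllers from a strategy of this abstraction.

## 4 Failure of transfer below the threshold

In this section and the next, $\Sigma$ is additive and satisfies (A1). The lower bounds do not use stability.

After translating the sets $U_i$ and compensating in $W$, we may assume that $0$ is in the relative interior of each $U_i$. Then $S=U_1+\dots+U_k$ is a compact neighbourhood of $0$ in $V$. The *total input* and the *increment* are
$$s_t=u^1_t+\dots+u^k_t,\qquad z_{t+1}=x_{t+1}-g(x_t)=s_t+w_t .$$

Fix $d$ with $1\le d\le r$. Choose an injective affine map $\iota:\mathbb R^d\to\mathbb R^n$ that sends $[0,6]^d$ into the relative interior of $W$. Choose an affine map $P:\mathbb R^n\to\mathbb R^d$ with $P\circ\iota=\mathrm{id}$, and write $\xi_t=P(z_t)$. There is $\kappa>0$ such that, whenever $\|s\|\le\kappa$,
$$\|P(z+s)-P(z)\|\le1\ \text{ for all } z,\qquad\text{and}\qquad \iota([0,6]^d)-s\subseteq W\ \text{ if } s\in L. \tag{3}$$

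### 4.1 Forcing agreement

A specification sees only states, and the disturbance may be much stronger than the inputs. Even so, a specification can force the agents to agree on a label $j\in\{0,1\}^d$.

**Lemma 4.** There are points $b_j\in S$ for $j\in\{0,1\}^d$, a set $S^*\subseteq S$, a map $\lambda:S^*\to\{0,1\}^d$, and closed sets $Z_J\subseteq\mathbb R^n$ for nonempty $J\subseteq\{0,1\}^d$, such that:

(a) $\|s\|\le\kappa$ for all $s\in S^*$;

(b) if $s,s'\in S^*$ and $s-s'\in V_i$ for some $i$, then $\lambda(s)=\lambda(s')$;

(c) $Z_J$ is disjoint from $G_J=\bigcup_{j\in J}(b_j+W)$;

(d) if $s\in S$ and $s+W$ is disjoint from $Z_J$, then $s\in S^*$ and $\lambda(s)\in J$.

*Proof.* The support function of $W$ is differentiable almost everywhere, so almost every linear functional has a unique maximizer on $W$. Choose such a functional π that does not vanish identically on any nonzero $V_i$. Let $w^*$ be its maximizer.

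By (A1), $\dim V\ge2$. So $V\cap\ker\pi$ is a nonzero hyperplane of $V$. It is contained in no $V_i$, for otherwise it would equal $V_i$ and π would vanish there. A real vector space is not a finite union of proper subspaces. Hence some $e\in V\cap\ker\pi$ lies outside all the $V_i$.

Let the points $b_j$ be $0,e,\dots,(2^d-1)e$ in some order, with $e$ scaled so that $b_j\in S$ and $\|b_j\|\le\kappa/2$. Choose $\eta\in(0,\kappa/2]$ with $2\eta<\min_i\operatorname{dist}(e,V_i)$. Let $S^*$ consist of the $s\in S$ with $\|s-b_j\|<\eta$ for some $j$. This $j$ is unique, and we call it $\lambda(s)$. Then (a) is clear. Item (b) holds because $\operatorname{dist}(b_j-b_{j'},V_i)>2\eta$ for $j\ne j'$.

Suppose that $s+W\subseteq G_J$. Since $\pi(b_j)=0$ for all $j$, comparing the maxima and the minima of π on the two sets gives $\pi(s)=0$. Write $s+w^*=b_j+w$ with $j\in J$ and $w\in W$. Then $\pi(w)=\pi(w^*)$, so $w=w^*$ and $s=b_j$.

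Consequently, the continuous function $s\mapsto\max_{w\in W}\operatorname{dist}(s+w,G_J)$ is positive on the compact set
$$\{s\in S:\|s-b_j\|\ge\eta\text{ for all }j\in J\}.$$
Let $\mu_J>0$ be a lower bound for it there. The set $Z_J=\{z:\operatorname{dist}(z,G_J)\ge\mu_J\}$ satisfies (c) and (d). ∎

As subscripts, $*$ stands for $J=\{0,1\}^d$, and $\nu,\beta$ stands for $J=\{j:j_\nu=\beta\}$.

The next lemma combines the rectangle property of communication protocols [11] with the usual indistinguishability argument [9].

**Lemma 5.** Fix a protocol, and let $\mathbf x,\mathbf x'\in X^{t+1}$ have the same record. For $0\le i\le k$, let $s^{(i)}$ be the total input at time $t$ when agents $1,\dots,i$ measure $\mathbf x'$ and the others measure $\mathbf x$. If every $s^{(i)}$ lies in $S^*$, then $\lambda(s^{(0)})=\lambda(s^{(k)})$.

*Proof.* At every node visited in producing the common record, the owner selects the same child on $\mathbf x$ as on $\mathbf x'$. Hence every mixed assignment of measurements produces that record too. So $s^{(i-1)}$ and $s^{(i)}$ differ only in the input of agent $i$, and Lemma 4(b) applies. ∎

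**Lemma 6.** Let $D,D'\subseteq X^\ell$ be disjoint closed sets. There is an LTL$_+$ formula α without $\mathbf U$ such that, for every rational $a$ close enough to $0$, the formula $\alpha^a$ holds on all sequences beginning in $D$ and fails on all sequences beginning in $D'$.

*Proof.* Choose a rational $\theta>0$ with $4\theta<\operatorname{dist}(D,D')$. Cover $D$ by finitely many cubes of radius θ with rational centres $(p_0,\dots,p_{\ell-1})$, each meeting $D$. Let α be the disjunction of the formulas $\bigwedge_t\mathbf X^t\langle2\theta\rangle p_t$. An empty disjunction is the false atom $\langle-1\rangle0$. The claim holds for $|a|<\min(\theta,1)$. ∎

We also need the following result.

**Hex theorem** (Gale [7]). Colour the points of $\{0,\dots,M_1\}\times\dots\times\{0,\dots,M_d\}$ with colours $1,\dots,d$. Then for some ν there is a sequence of points of colour ν whose ν-th coordinate runs from $0$ to $M_\nu$, and in which consecutive points differ by at most $1$ in every coordinate.

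Gale treats equal side lengths. The general case follows by repeating layers.

### 4.2 The rate

**Theorem 2.** Let $\Sigma$ be additive, with (A1) and $r\ge1$. There are a precision ε and LTL$_+$ formulas $\phi_N$ ($N\ge1$) without $\mathbf U$ such that, for every $x\in X$:

1. $x\models\langle\!\langle Ag\rangle\!\rangle\phi_N$.
2. If $\delta>0$ and all δ-outcomes of a protocol from $x$ satisfy $\phi_N^\varepsilon$, then the protocol is not an $r$-protocol. Moreover, it produces at least $(r+1)^N$ different records $c_0\dots c_N$.

*Proof.* Take $d=r$. Let $D$ be the set of triples $(x_0,x_1,x_2)\in X^3$ such that $z_1\in G_*$, and $z_2\in b_j+W$ for some $j$ satisfying
$$j_\nu=0\Rightarrow\xi_{1,\nu}\le3,\qquad j_\nu=1\Rightarrow\xi_{1,\nu}\ge3\qquad(1\le\nu\le r).$$
Let $D'$ be the set of triples for which at least one of the following holds:

- $z_1\in Z_*$ or $z_2\in Z_*$;
- $\xi_{1,\nu}\le1$ and $z_2\in Z_{\nu,0}$, for some ν;
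- $\xi_{1,\nu}\ge5$ and $z_2\in Z_{\nu,1}$, for some ν.

Both sets are closed, and they are disjoint by Lemma 4(c). Take α and a sufficiently small ε from Lemma 6, and put $\phi_N=\bigwedge_{t<N}\mathbf X^t\alpha$.

For item 1, the agents first apply any total input $b_j$. At each later time $t$ they apply $b_j$ with $j_\nu=1$ exactly when $\xi_{t,\nu}\ge3$.

For item 2, fix $t<N$ and a prefix $x_0\dots x_t$ of a 0-outcome, with total input $s$ at time $t$. No δ-outcome has $(x_t,x_{t+1},x_{t+2})\in D'$. Hence $s+W$ avoids $Z_*$, and Lemma 4 gives $\|s\|\le\kappa$.

For $v\in[0,6]^r$, extend the prefix by the state $g(x_t)+s+\iota(v)$. The result $\mathbf x^v$ is again a prefix of a 0-outcome, and $\|\xi_{t+1}-v\|\le1$ by (3). Suppose the agents measure its last state with errors at most δ, and its earlier states exactly. By Lemma 4(d), the total input at time $t+1$ then lies in $S^*$. Its label has $j_\nu=0$ if $v_\nu=0$, and $j_\nu=1$ if $v_\nu=6$.

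Restrict $v$ to a grid so fine that neighbouring points give sequences within δ of each other. Colour $v$ by the last symbol in the record of $\mathbf x^v$. If at most $r$ colours occurred, the Hex theorem would give a monochromatic path from $v_\nu=0$ to $v_\nu=6$ for some ν. By Lemma 5, the label under exact measurements would be constant along it. This contradicts its values at the two ends.

Thus every prefix of a 0-outcome ending at a time $t<N$ has extensions with at least $r+1$ different next symbols. The case $t=0$ gives the first assertion, and induction on $t$ gives the second. ∎

## 5 Undecidability and the characterization

### 5.1 Computations as chains of words

A language is *local* if, for some ℓ, it consists of the words of length at least ℓ whose prefix, factors and suffix of length ℓ lie in given sets $\mathit{Pre}$, $\mathit{Fac}$ and $\mathit{Suf}$. We may assume $\mathit{Suf}\subseteq\mathit{Fac}$. A language is *simple* if it is a finite union of local languages, each over $\{0,2\}$ or over $\{1,3\}$. Two words are *adjacent* if they have equal length and differ by at most $1$ in every position.

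Encoding computations by chains of indistinguishable words is the idea of [4]. Superposed consecutive configurations also appear in [10]. We need a version whose letters lie on a line.

**Lemma 7.** From a Turing machine one can compute simple languages $K$ and $K_0,K_1\subseteq K$ with the following property. The machine halts on the empty tape if and only if a chain of adjacent words of $K$ connects a word of $K_0$ to a word of $K_1$.

*Proof.* We may assume that the machine is deterministic, has a one-way tape, and never leaves its left end. Write configurations as words over the usual alphabet Γ of tape letters and state–letter pairs. We may also assume that the machine halts by producing a special letter $H\in\Gamma$ in the first cell.

One step is a length-preserving map Φ, in which each new letter depends on the old letter and its two neighbours or end markers. The head disappears if it leaves the word on the right, and words without a head are fixed. Extend the rule to all words, in such a way that $H$ is never changed.

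Let $C_N$ be the initial configuration of length $N$. The machine halts exactly when, for some $N\ge4$, an iterate of $C_N$ begins with $H$. In the undirected graph with edges $\{C,\Phi(C)\}$, two words are connected exactly when they have a common iterate. Since $H$ persists, the machine halts exactly when some $C_N$ with $N\ge4$ is connected to a word beginning with $H$.

Encode a subset of $\Gamma\times\{0,1\}$ with characteristic vector $\chi_1\dots\chi_{2|\Gamma|}$ by the block
$$110\,\chi_10\,\chi_20\cdots\chi_{2|\Gamma|}0 .$$
For words $C,C'$ of equal length at least $4$ and $\tau\in\{0,1\}$, define two codes:

- $\mathrm{one}(C,\tau)$ concatenates the blocks of the sets $\{(C[i],\tau)\}$, with each bit β written as $2\beta+1$;
- $\mathrm{two}(C,C')$ concatenates the blocks of the sets $\{(C[i],0),(C'[i],1)\}$, with each bit β written as $2\beta$.

Let $K$ consist of all words $\mathrm{one}(C,\tau)$, and all words $\mathrm{two}(C,C')$ with $C'=\Phi(C)$ or $C=\Phi(C')$. Let $K_0$ consist of the words $\mathrm{one}(C_N,0)$. Let $K_1$ consist of the words $\mathrm{one}(C,\tau)$ with $C$ beginning with $H$.

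Once τ or the direction of the step is fixed, membership in these languages is a condition on the first two blocks, the last two blocks, and every three consecutive blocks. Two consecutive 1-bits occur only at the start of a block. Windows of four block lengths therefore check both the block structure and these conditions. So the three languages are simple, and their descriptions can be computed.

Distinct words over $\{0,2\}$ are never adjacent, and the same holds over $\{1,3\}$. For bits, $|(2\beta+1)-2\beta'|\le1$ holds exactly when $\beta\le\beta'$. Hence the only other words of $K$ adjacent to $\mathrm{two}(C,C')$ are $\mathrm{one}(C,0)$ and $\mathrm{one}(C',1)$. Chains in $K$ thus project to paths in the graph of Φ. Conversely, every such path lifts to a chain, with alternating values of τ. ∎

### 5.2 The reduction

**Theorem 3.** Let $\Sigma$ be additive, with (A1) and (A2), and let $1\le m\le r$. There are a precision ε, a number $\delta_1>0$, and a computable map from Turing machines to formulas $\phi=\neg\psi$ with ψ in LTL$_+$, such that for every $x\in X$:

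1. If the machine does not halt, then $x\models_{\delta_1,m}\langle\!\langle Ag\rangle\!\rangle\phi$.
2. If the machine halts, then $x\models_{\delta,m}\langle\!\langle Ag\rangle\!\rangle\phi^\varepsilon$ holds for no $\delta>0$.

*Proof.* Take $d=m$. In each period, the first $m-1$ coordinates of $\xi_t$ will pose an agreement task that occupies the channel. Meanwhile the last coordinate spells a word, followed by the end marker $6$.

**The specification.** By Lemma 6, fix finitely many formulas with the following behaviour at position $t-1$ of a sequence:

- $\mathit{viol}_J$ holds if $z_t\in Z_J$, and fails if $z_t\in G_J$;
- $\mathit{at}_{\nu,a}$, for $\nu\le m$ and $a\in\{0,1,2,3,6\}$, holds if $|\xi_{t,\nu}-a|\le0.5$, and fails if $|\xi_{t,\nu}-a|\ge0.6$.

Choose ε so that all of them keep this behaviour under $(\cdot)^{-\varepsilon}$. None of these choices depends on the machine.

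Put $\overline a=\mathit{at}_{m,a}$ for a letter $a$, and $\overline{\mathbf a}=\bigwedge_i\mathbf X^{i-1}\overline{a_i}$ for a word $\mathbf a=a_1a_2\cdots$. Define
$$\mathit{busy}=\overline0\vee\overline1\vee\overline2\vee\overline3,$$
$$\mathit{err}=\mathbf X\,\mathit{viol}_*\vee\bigvee_{\nu<m}\big((\mathit{at}_{\nu,0}\wedge\mathbf X\,\mathit{viol}_{\nu,0})\vee(\mathit{at}_{\nu,6}\wedge\mathbf X\,\mathit{viol}_{\nu,1})\big).$$
For a local language $\mathcal M$ over $\{0,2\}$ or $\{1,3\}$ with window length ℓ, let
$$\mathit{Read}(\mathcal M,\alpha)=\Big(\bigvee_{\mathbf a\in\mathit{Pre}}\overline{\mathbf a}\Big)\wedge\Big[\Big(\bigvee_{\mathbf a\in\mathit{Fac}}\overline{\mathbf a}\Big)\,\mathbf U\,\Big(\bigvee_{\mathbf a\in\mathit{Suf}}\overline{\mathbf a}\wedge\mathbf X^\ell(\overline6\wedge\alpha)\Big)\Big].$$
For a simple language, take the disjunction over its local parts.

Two letters that differ by $2$ cannot be read at the same position, so overlapping windows are read consistently. Therefore $\mathit{Read}(\mathcal M,\alpha)$ holds exactly when, for some $\mathbf a\in\mathcal M$, the formula $\overline{\mathbf a}$ holds at position $0$ and $\overline6\wedge\alpha$ holds at position $|\mathbf a|$. The same is true after applying $(\cdot)^{-\varepsilon}$ throughout.

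With the languages of Lemma 7, put $\phi=\neg\psi$, where
$$\begin{aligned}\psi={}&\mathit{viol}_*\ \vee\ \big(\mathit{busy}\,\mathbf U\,(\mathit{busy}\wedge\mathit{err})\big)\ \vee\ \mathit{Read}(K,\mathit{err})\\&\vee\ \mathit{Read}(K_0,\mathbf X\,\mathit{viol}_{m,0})\ \vee\ \mathit{Read}(K_1,\mathbf X\,\mathit{viol}_{m,1}).\end{aligned}$$

**Proof of item 1.** Choose $\delta_1$ so that each estimate $P(y^i_t-g(y^i_{t-1}))$ is within $1/(10m)$ of $\xi_t$. Fix decompositions $b_j=\sum_ib^i_j$ with $b_j^i\in U_i$. At each time, agent $i$ computes a label $j$ and applies $b^i_j$. At time $0$ all agents use the same fixed label.

At time $t\ge1$, agent 1 broadcasts some $c\in\{1,\dots,m\}$ such that the first $m-1$ coordinates of its estimate are at distance at least $1/(2m)$ from $2+c/m$. This is possible because each coordinate excludes at most one $c$. Every agent then sets:

- for $\nu<m$, $j_\nu=1$ exactly when its estimate of $\xi_{t,\nu}$ exceeds $2+c/m$;
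- $j_m=1$ exactly when its estimate of $\xi_{t,m}$ exceeds $5$ and its estimate of $(\xi_{1,m},\dots,\xi_{t-1,m})$ is within $0.7$ of a word of $K$ connected to $K_1$.

Two agents' estimates differ by at most $1/(5m)$, so they always agree on $j_\nu$ for $\nu<m$. This bit is $0$ if $\mathit{at}_{\nu,0}$ holds at position $t-1$, and it is $1$ if $\mathit{at}_{\nu,6}$ holds there.

If $\mathit{busy}$ holds at position $t-1$, all agents choose $j_m=0$. Suppose instead that a word $\mathbf a\in K$ of length $t-1$ is read from position $0$, followed by $6$. Every agent's estimate is within $0.7$ of $\mathbf a$. Any word of $K$ within $0.7$ of that estimate differs from $\mathbf a$ by at most $1.4$ in each position, so it is adjacent to $\mathbf a$. Hence every agent chooses $j_m=1$ exactly when $\mathbf a$ is connected to $K_1$. This gives $j_m=1$ for $\mathbf a\in K_1$. Since the machine does not halt, it gives $j_m=0$ for $\mathbf a\in K_0$.

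In all these cases the agents use a common label $j$, so $z_{t+1}\in b_j+W$. Thus every disjunct of ψ fails.

**Proof of item 2.** Suppose that the machine halts, and that all δ-outcomes from $x$ of some $m$-protocol satisfy $\phi^\varepsilon=\neg(\psi^{-\varepsilon})$, where $\delta>0$.

Take a chain from $K_0$ to $K_1$, consisting of words of length $N$. Joining consecutive words by segments gives a path $\gamma:[0,1]\to[0,3]^N$ with $\gamma(0)\in K_0$ and $\gamma(1)\in K_1$. Every point of it is within $0.5$ of a word of $K$. Put $\gamma_{N+1}\equiv6$.

A *scenario of length $t\le N+1$* is a tuple $(\sigma;v_1,\dots,v_t)$ with $\sigma\in[0,1]$ and $v_l\in[0,6]^{m-1}$. Its states are
$$x_0=x,\qquad x_l=g(x_{l-1})+\iota(v_l,\gamma_l(\sigma))\quad(1\le l\le t).$$
They lie in $X$, because $0\in U_i$ for all $i$ and $\iota([0,6]^m)\subseteq W$. They satisfy $\xi_l=(v_l,\gamma_l(\sigma))$.

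Restrict σ to multiples of $1/M$, and the coordinates of each $v_l$ to multiples of $6/M$. Two scenarios of equal length are *neighbours* if they differ by at most one grid step in each coordinate. By uniform continuity, we can fix $M$ so that neighbours have states within δ of each other at all times.

**Claim 1.** Let the states of a scenario of length $t$ be measured with any errors of size at most δ. Then these states and measurements begin a δ-outcome, and $s_t\in S^*$. The label $j=\lambda(s_t)$ satisfies:

(i) if $t\ge1$ and $\nu<m$, then $j_\nu=0$ when $v_{t,\nu}=0$, and $j_\nu=1$ when $v_{t,\nu}=6$;

(ii) if $t=N+1$ and $\sigma\in\{0,1\}$, then $j_m=\sigma$.

We use induction on $t$. For $t\ge1$, the hypothesis gives $s_{t-1}\in S^*$, so $\|s_{t-1}\|\le\kappa$. By (A2), $s_{t-1}\in L$. Hence $z_t-s_{t-1}\in W$ by (3), and the disturbance can produce $x_t$. This proves the first assertion, which is trivial for $t=0$.

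If $s_t+W$ met $Z_*$, some δ-outcome would continue with $z_{t+1}\in Z_*$. It would satisfy the first disjunct of $\psi^{-\varepsilon}$ if $t=0$, the second if $1\le t\le N$, and the third if $t=N+1$. So $s_t\in S^*$ by Lemma 4(d). The same argument with $Z_{\nu,0}$ and $Z_{\nu,1}$ gives (i). With $Z_{m,0}$, $Z_{m,1}$ and the last two disjuncts, it gives (ii).

The *record* and the *label* of a scenario are those obtained under exact measurements.

**Claim 2.** Neighbours with the same record have the same label.

The mixed measurements in Lemma 5 are within δ of the states of the first scenario. By Claim 1 their total inputs lie in $S^*$, so that lemma applies.

**Claim 3.** For every $t\le N+1$ there is a sequence of scenarios of length $t$, all with the same record, in which consecutive members are neighbours and σ runs from $0$ to $1$.

For $t=0$, take $\sigma=0,1/M,\dots,1$. Suppose that $\omega_0,\dots,\omega_I$ is such a sequence for some $t\le N$. Its members have the same record, so their extensions use the same tree at time $t+1$. Number the leaves of that tree by distinct elements of $\{1,\dots,m\}$.

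Consider the $m$-dimensional grid of pairs $(v,l)$, where $v$ is a grid point of $[0,6]^{m-1}$ and $0\le l\le I$. Colour $(v,l)$ by the last symbol in the record of $\omega_l$ extended by $v$. The Hex theorem gives a monochromatic path between the opposite faces in some direction ν. Along it, the extended scenarios have the same record and consecutive ones are neighbours. By Claim 2 they have the same label, so Claim 1(i) excludes $\nu<m$. Hence $\nu=m$, and the path runs from $l=0$ to $l=I$. This proves Claim 3.

Now take $t=N+1$. By Claim 2, the label is constant along the sequence of Claim 3. By Claim 1(ii), its last bit is $0$ at one end and $1$ at the other. This contradiction proves item 2. ∎

### 5.3 The characterization

The three theorems combine as follows.

**Theorem 4.** Let $\Sigma$ be an incrementally stable additive system satisfying (A1). Let $x_0\in X$ and $m\ge1$. Then statements 1 and 2 below are equivalent. If (A2) also holds, all four are equivalent.

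1. $m\ge r+1$.
2. For every ε there is $\delta>0$ such that $x\models\varphi$ implies $x\models_{\delta,m}\varphi^\varepsilon$, for all $x\in X$ and all state formulas φ.
3. For every ε, some finite abstraction is ε-faithful for $\models_{\delta,m}$ for all sufficiently small $\delta>0$.
4. For every ε, ε-synthesis is decidable.

*Proof.* (1⇒2) Apply Theorem 1 with precision $\varepsilon/2$. Using $\delta=0$ and then $\delta=\delta_0$, we obtain
$$x\models\varphi\ \Rightarrow\ T,q\models\varphi^{\varepsilon/2}\ \Rightarrow\ x\models_{\delta_0,m}\varphi^\varepsilon .$$

(2⇒1) If $m\le r$, the formula $\langle\!\langle Ag\rangle\!\rangle\phi_1$ of Theorem 2 contradicts statement 2.

(1⇒3) This is Theorem 1.

(3⇒4) Take $T$ for the precision $\varepsilon/2$. As $Q$ is finite, one state $q$ satisfies the implications of Definition 5 with $x_0$ for arbitrarily small $\delta>0$. The algorithm accepts ϕ if $T,q\models\langle\!\langle Ag\rangle\!\rangle\phi^{\varepsilon/2}$, and rejects otherwise. A protocol that enforces an LTL formula under some error bound enforces it under all smaller ones. So every formula that must be accepted is accepted. Conversely, acceptance implies $x_0\models_{\delta,m}\langle\!\langle Ag\rangle\!\rangle\phi^\varepsilon$ for some $\delta>0$.

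(4⇒1) If (A2) holds and $m\le r$, an algorithm for the precision ε of Theorem 3 would decide the halting problem. ∎

Condition (A1) cannot simply be dropped, since a single agent needs no communication.

## 6 Application: sampled linear systems

Consider
$$\dot x=Ax+B_1u^1+\dots+B_ku^k+Ew,\qquad x\in\mathbb R^n .$$
Each $u^i$, and $w$, ranges over a compact convex set with nonempty interior. Controls are held constant over periods of length $\tau>0$, and disturbances are measurable. We restrict the sampled system to a nonempty compact set that is invariant under all inputs and disturbances.

**Corollary 1.** Suppose that $A$ is Hurwitz, that $(A,E)$ is controllable, and that no $\operatorname{im}B_i$ equals $\operatorname{im}B_1+\dots+\operatorname{im}B_k$. Then, for every $\tau>0$, each of statements 2–4 of Theorem 4 holds if and only if $m\ge n+1$.

*Proof.* The sampled system is additive with $g(x)=e^{A\tau}x$, and it is incrementally stable. Its input sets are the images of the original ones under $A^{-1}(e^{A\tau}-I)B_i$. The matrix $A^{-1}(e^{A\tau}-I)$ is invertible, so (A1) holds. Its disturbance set consists of the states reachable from $0$ in time τ by the disturbance alone. This set is compact and convex, and by controllability it has interior points. Hence $r=n$ and (A2) holds. ∎

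The threshold depends neither on the sampling period nor on the magnitude of the disturbance.

**Example 1.** Let two agents each control one coordinate of
$$x^{i}_{t+1}=\tfrac12x^i_t+u^i_t+w^i_t,\qquad|u^i_t|,|w^i_t|\le1,\qquad X=[-4,4]^2 .$$
The dynamics are decoupled, and both agents measure both coordinates. Here $r=2$, and (A1) and (A2) hold. With one ternary symbol per period and sufficiently accurate sensors, the agents enforce the loosening of every specification that they could enforce with perfect information. With one bit per period, ε-synthesis is undecidable for some fixed ε.

## 7 Conclusion

The transfer of loosened specifications to a coalition depends on the agents sharing one view of the state. For incrementally stable additive systems satisfying (A1), restoring it under small sensor errors costs exactly $\log_2(r+1)$ bits per period. Under (A2), the same threshold separates decidable from undecidable approximate synthesis.

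Two questions remain open. Without (A2), an agent can signal through the plant in a direction that the disturbance cannot mask. The transfer threshold is still $r+1$, but we have not determined when synthesis is decidable. For non-additive incrementally stable systems we have proved only that $n+1$ symbols suffice, and the exact threshold of an individual system is unknown.
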